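# On the Parallel Dynamics of Extremely Diluted Hebbian Networks with Self-Couplings: Two-State Neurons Can Retrieve at Any Loading Below One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extremely diluted asymmetric Hebbian network of two-state neurons when each neuron is also coupled to itself. The size of the network tends to infinity first, and the connectivity is large. Without self-couplings the capacity is 2/π ≈ 0.637. We prove that, for any loading α < 8Γ(3/4)²/Γ(1/4)² ≈ 0.914, a suitable finite ladder of self-couplings at low positive temperature keeps the overlap with a cued pattern bounded away from zero for all time. If the output amplitudes of the neurons are also graded, this holds for any α < 1. The parameters of the network depend on α, and the required connectivity depends on the cue. For binary patterns the value 1 is optimal among all neurons, with any number of states, that use the Hebbian couplings and occasionally forget their own state. The proof determines the correlation function at zero overlap: for long ladders and low temperatures it approaches a quarter circle in logarithmic time.

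**KEY WORDS:** Neural networks; parallel dynamics; extreme dilution; self-coupling; storage capacity; hierarchy of time scales.

## 1. INTRODUCTION

The extremely diluted asymmetric network of Derrida, Gardner and Zippelius [1] stores $p=\alpha c$ patterns with $c$ inputs per neuron. With two-state neurons it retrieves for $\alpha<2/\pi$. One way to do better is to give the neurons more states [2–4]. Bollé, Vinck and Zagrebnov [3] solved the Potts and $Q$-Ising versions and found the capacity 0.809 for three-state Ising neurons. Their solution relies on the absence of feedback, and they asked what happens when some feedback survives the dilution.

For reconstruction on trees, which is closely related, the best possible threshold is the Kesten–Stigum bound [5, 6]. In the network it corresponds to $\alpha=1$. Evans, Kenyon, Peres and Schulman [6] conjectured that this bound is out of reach when each vertex sends one message from a fixed finite alphabet. Jain, Koehler, Liu and Mossel [7] proved this on regular trees. All these results suggest that a capacity near 1 requires neurons with many states.

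In this paper we show that two states are enough once the shortest feedback loop, from a neuron to itself, is allowed. We keep the Hebb rule and the usual parallel dynamics. Self-couplings of different strengths give retrieval up to $\alpha\approx0.914$, beyond the three-state value. Rescaling the outputs of the neurons as well gives retrieval at any prescribed $\alpha<1$.

The mechanism is averaging in time. A neuron with a large self-coupling flips rarely, at rates exponential in its field. Rapid Gaussian noise multiplies its two flip rates by the same factor, and so drops out of its mean state. Each neuron therefore feels only the part of the noise that is slower than itself. The main work is to find this part, which the network generates self-consistently.

Self-couplings and hysteresis in associative memories have been studied before [8–10], and heterogeneous self-couplings are known to produce a wide range of time scales in random networks [11]. The picture of nested plateaus of a correlation function comes from spin glass dynamics [12]. The effective Gaussian process of Section 3.2 is standard in the physics literature [13], and our Gaussian comparisons follow Slepian [14]. To our knowledge, the capacities and the correlation profile obtained here are new.

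Section 2 defines the model and states the results. Section 3 derives the evolution equations and treats one slow neuron. Section 4 solves for the correlation function, and Section 5 proves the statements on capacity. Section 6 discusses what remains open.

## 2. THE NETWORK AND THE MAIN RESULTS

### 2.1. The Model

There are $N$ neurons $\sigma_i=\pm1$. The pattern entries $\xi_i^\mu$, $1\le\mu\le p=\lfloor\alpha c\rfloor$, are i.i.d., with a fixed symmetric law on $[-1,1]$ of variance $a>0$. This includes binary patterns and the three-valued Ising patterns of [3]. For $i\ne j$ let $c_{ij}\in\{0,1\}$ be independent with mean $c/N$, and put

$$J_{ij}=\frac{c_{ij}}{ca}\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu .\tag{1}$$

Each neuron independently receives a type $k(i)\in\{1,\dots,K\}$, with probabilities $\pi_k$. Type $k$ has an output amplitude $A_k>0$ and a self-coupling $b_k\ge0$. All neurons are updated simultaneously, at inverse temperature $\beta<\infty$:

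$$h_i(t)=\sum_{j\ne i}J_{ij}A_{k(j)}\sigma_j(t),\qquad 
\Pr\{\sigma_i(t+1)=\pm1\mid\sigma(t)\}\propto e^{\pm\beta[h_i(t)+b_{k(i)}\sigma_i(t)]}.\tag{2}$$

Given the patterns, graph and types, the initial states are independent with means $m_0\xi_i^1$. We call $m_0\in[0,1]$ the cue. The overlap and the correlation function are

$$m(t)=\lim_{N\to\infty}\frac1{Na}\sum_iA_{k(i)}\xi_i^1\sigma_i(t),\qquad 
C(t,s)=\lim_{N\to\infty}\frac1N\sum_iA_{k(i)}^2\sigma_i(t)\sigma_i(s).\tag{3}$$

As in [1, 3], the ancestors of a neuron up to any fixed depth converge in law to a Galton–Watson tree with Poisson($c$) offspring. The trees of two neurons are asymptotically independent. The limits (3) therefore exist in probability and equal expectations at the root of this tree.

We use the following *ladder* of types. Fix a continuous function $\gamma>0$ on $[0,1]$ with $\int_0^1\gamma^2=1$, and integers $K,L\ge2$. Let $\gamma_k$ be proportional to $\gamma(k/K)$, with $K^{-1}\sum_k\gamma_k^2=1$, and set

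$$\pi_k=\frac{\gamma_k^2}{K},\qquad A_k=\frac1{\gamma_k},\qquad b_k=\frac{(3k-1)\ln L}{2\beta},\qquad T_k=L^{3k}.\tag{4}$$

Then $\pi_kA_k^2=1/K$, $C(t,t)=1$ and $|m(t)|\le a^{-1/2}$. For $\gamma\equiv1$ and binary patterns, this is the model of [1] with a diagonal added to its coupling matrix.

### 2.2. Results

Define

$$\alpha_\gamma=\frac2\pi\left[\int_0^1\frac{\gamma(x)\,dx}{(1-x^2)^{1/4}}\right]^2 .\tag{5}$$

**Theorem 1.** *Fix $\gamma$ and a positive $\alpha\ne\alpha_\gamma$. For every sufficiently large $\beta$ there are $K_0$ and $M_1>0$ such that the following holds for all $K,L\ge K_0$.*

*(i) If $\alpha<\alpha_\gamma$, there is $M_*>0$ such that, for every cue $m_0>0$ and all sufficiently large $c$ (depending on $m_0$),*

$$\liminf_{t\to\infty}m(t)\ge M_*,\qquad \limsup_{t\to\infty}m(t)\ge M_1 .$$

*(ii) If $\alpha>\alpha_\gamma$, then $\lim_{c\to\infty}\limsup_{t\to\infty}|m(t)|=0$ for every sufficiently small cue.*

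The constant $M_*$ may depend on $K$ and $L$, but not on $c$ or the cue. Thus arbitrarily weak cues are amplified to a fixed level. In (i) the unweighted overlap also stays positive (Section 5.2).

For equal amplitudes, $\gamma\equiv1$, formula (5) gives

$$\alpha_\gamma=8\,\Gamma(3/4)^2/\Gamma(1/4)^2=0.9138\ldots$$

In general, the Cauchy–Schwarz inequality gives $\alpha_\gamma\le\frac2\pi\int_0^1(1-x^2)^{-1/2}dx=1$. This bound is approached by $\gamma(x)\propto\min\{(1-x^2)^{-1/4},n\}$ as $n\to\infty$. Hence **for every $\alpha<1$ some ladder of two-state neurons retrieves.**

The next theorem shows that this is optimal. Some forgetting must be assumed, since a neuron that never moves keeps its cue at any loading.

**Theorem 2.** *Let the patterns be $\pm1$ and let $p\ge c$. Keep the couplings (1), but allow neurons with arbitrary i.i.d. types and an arbitrary state space. Assume that:*

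* *the initial state of neuron $i$ is a random function of its type and $\xi_i^1$;*
* *its next state is a random function of its type, its state, and the unordered list of couplings, types and states of its inputs;*
* *for some $\varepsilon>0$, each update, independently with probability $\varepsilon$, ignores the neuron's own state.*

*Then $\lim_{t\to\infty}\lim_{N\to\infty}E[\xi_i^1f(k(i),\sigma_i(t))]=0$ for every bounded measurable $f$.*

The dynamics (2) satisfies these assumptions (Section 3.1).

The function $1-x^2$ in (5) comes from the following law.

**Theorem 3.** *Take the ladder (4) with $m_0=0$, and fix $\alpha>0$ and $w\in(0,1)$. For $\beta$ large enough, then $K,L$ large enough, then $c$ large enough,*

$$\left|C(t,s)-\sqrt{1-x^2}\right|\le w,\qquad x=\frac{\ln|t-s|}{\ln T_K},$$

*for all distinct $t,s\ge2T_K$ with $x\le1-w$.*

## 3. EVOLUTION EQUATIONS

Throughout, $Z$ is a standard Gaussian variable. The letter $D$ denotes constants that may depend on $\alpha,\beta,\gamma,a$ and on a cutoff $w$. They never depend on $K$, $L$, $c$, the cue or time.

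### 3.1. One Neuron in a Given Field

For a neuron with self-coupling $b\ge0$, put $\varepsilon=e^{-2\beta b}$ and

$$\rho_\pm(h)=\frac{\varepsilon e^{\pm2\beta h}}{1+\varepsilon e^{\pm2\beta h}},\qquad R=\rho_++\rho_-\in[\varepsilon/2,1].\tag{6}$$

The rule (2) can be realized as follows. The neuron is *reset* to $\pm1$ with probability $\rho_\pm(h)$, whatever its state, and otherwise it keeps its state. The probability of no reset in $T$ steps is at most $(1-\varepsilon/2)^T$. For type $k$ we have $\varepsilon_k=L^{1-3k}$, so

$$\varepsilon_kT_k=L,\qquad \varepsilon_k^2T_kT_{k-1}=L^{-1},\qquad \varepsilon_kT_{k-1}=L^{-2}.\tag{7}$$

Given the field, the mean state obeys

$$y(u+1)=y(u)+\rho_+(h(u))\,[1-y(u)]-\rho_-(h(u))\,[1+y(u)].\tag{8}$$

Write $\partial_u=\partial/\partial h(u)$, $R_u=R(h(u))$ and $\Pi(u,t)=\prod_{u<v<t}(1-R_v)$. We have $0\le\pm\rho_\pm'\le2\beta\rho_\pm$ and $|\rho_\pm''|\le4\beta^2\rho_\pm$. Differentiating (8) gives

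$$0\le\partial_uy(t)\le4\beta R_u\Pi(u,t),\qquad |\partial_u^2y(t)|\le8\beta^2R_u\Pi(u,t),$$

$$|\partial_u\partial_vy(t)|\le8\beta^2R_u\Pi(u,v)\,R_v\Pi(v,t)\qquad(u<v<t).\tag{9}$$

The product $R_u\Pi(u,t)$ is the probability that the last reset before $t$ occurs at $u$. Hence

$$\sum_u\partial_uy(t)\le4\beta,\qquad\sum_{u,v}|\partial_u\partial_vy(t)|\le24\beta^2,\tag{10}$$

uniformly in $b$. Note also that $y(t)$ increases with the field and with its starting value, and is odd in the two jointly.

We use the Gaussian interpolation formula. If the Gaussian vectors $X^\tau$ have a common mean and covariances $(1-\tau)\Sigma^0+\tau\Sigma^1$, then

$$Ef(X^1)-Ef(X^0)=\frac12\int_0^1\sum_{u,v}(\Sigma^1-\Sigma^0)_{uv}\,E\,\partial_u\partial_vf(X^\tau)\,d\tau.\tag{11}$$

### 3.2. Signal and Noise

Let $m$ and $C$ be given by (3), at finite $c$. Let $\xi$ be a pattern entry, and let $\eta$ be an independent centered Gaussian process with covariance $\alpha C$. Denote by $\hat\sigma_k$ a neuron of type $k$ with initial mean $m_0\xi$, driven by the field $\xi m(t)+\eta(t)$.

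**Lemma 1.** *Fix $\alpha,\beta,\gamma,K,L$. There is $\delta=\delta_c$, tending to zero as $c\to\infty$, such that for all cues and all $t,s$,*

$$\Big|m(t)-\frac1{aK}\sum_k\gamma_kE[\xi\hat\sigma_k(t)]\Big|\le\delta,\qquad
\Big|C(t,s)-\frac1K\sum_kE[\hat\sigma_k(t)\hat\sigma_k(s)]\Big|\le\delta.\tag{12}$$

*Proof.* The subtrees of the root's inputs $j$ are i.i.d. They are independent of the root's pattern entries $\xi^\mu$, type, initial state and thermal noise. The term $\mu=1$ of the root's field is therefore $\xi^1m(t)+O(c^{-1/2})$ in $L^2$.

Reversing a pattern $\mu\ge2$ throughout one subtree changes none of the trajectories in it. So the signs of the $\xi_j^\mu$, $\mu\ge2$, are independent fair signs, independent of the absolute values and of the input trajectories. Condition on everything but these signs. The rest of the field is then a sum of independent centered terms of size $O(1/c)$, whose number has mean $O(c^2)$. Its conditional covariance is

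$$(ca)^{-2}\sum_jA_{k(j)}^2\sigma_j(t)\sigma_j(s)\sum_{\mu\ge2}(\xi^\mu\xi_j^\mu)^2=\alpha C(t,s)+o(1)\quad\text{in }L^1 .$$

These estimates are uniform in time. Consider a fixed function of finitely many field values, with bounded derivatives up to order three. By Lindeberg's replacement argument and (11), its expectation is within $o(1)$ of the Gaussian one, uniformly in the times chosen.

Outside an event of probability $2(1-\varepsilon_K/2)^T$, the states at $t$ and $s$ are determined by the $T$ preceding steps (and by the initial state, for times below $T$). This holds in any field. For fixed $T$, only finitely many functions of the field arise in this way. Letting $c\to\infty$ and then $T\to\infty$ proves (12), type by type. ∎

### 3.3. Averaging by a Slow Neuron

Let $g(x)=\tanh2\beta x$. For $0<q\le1$ and $|r|\le q$ define

$$F(r,q)=E[g(Y)g(Y')],\tag{13}$$

where $Y,Y'$ are centered and jointly Gaussian, with variances $\alpha q$ and covariance $\alpha r$. For $\pm r>q$ put $F(r,q)=\pm F(q,q)$.

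The *window* of type $j$ at time $t\ge T_j$ is $W_j(t)=[t-T_j,t)$. We call it *$(q,\omega)$-flat* if $|C(u,v)-q|\le\omega$ for all $u,v$ in it with $|u-v|\ge T_{j-1}$.

**Lemma 2.** *Let a neuron $\sigma$ of type $j$ be driven by $\bar h+\eta$, with $\bar h$ deterministic.*

*(i) If $W_j(t)$ is $(q,\omega)$-flat and $\bar h$ equals a constant $\nu\in[-1,1]$ on it, then*

$$|E\sigma(t)-Eg(\nu+\sqrt{\alpha q}\,Z)|\le D(\omega+L^{-1}).$$

*(ii) Let $W_j(t)$ and $W_j(s)$ be disjoint and $(q,\omega)$-flat, with $|\bar h|\le M\le1$ on both. Suppose $r_-\le C(u,v)\le r_+$ for all $u\in W_j(t)$, $v\in W_j(s)$. Then*

$$F(r_-,q)-D(\omega+M+L^{-1})\le E[\sigma(t)\sigma(s)]\le F(r_+,q)+D(\omega+M+L^{-1}).$$

*Proof.* Replace $\sigma(t)$ by the value of the last reset in $W_j(t)$, or by 0 if there is none. This costs at most $e^{-L/2}$. The conditional mean $y(t)$ of the new variable solves (8), started from 0 at time $t-T_j$. Do the same at time $s$.

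(i) On the window, use (11) to compare $\eta$ with

$$\eta^0(u)=Y+\sqrt{\alpha(1-q)}\,Z_u ,\tag{14}$$

where $Y$ is as in (13) and the $Z_u$ are independent standard Gaussians. There are three kinds of terms.

* The diagonal terms vanish, since all variances equal $\alpha$.
* Along the interpolation $E[R_uR_v]\le D\varepsilon_j^2$. By (7) and (9), the terms with $0<|u-v|<T_{j-1}$ contribute at most $D/L$.
* The remaining terms contribute at most $D\omega$, by (10).

In the field $\nu+\eta^0$, the resets are i.i.d. given $Y$. Since $0\le\varepsilon e^{\pm2\beta h}-\rho_\pm(h)\le\varepsilon^2e^{\pm4\beta h}$, their probabilities are

$$\bar\rho_\pm=\varepsilon_j\,e^{2\beta^2\alpha(1-q)}\,e^{\pm2\beta(\nu+Y)}(1-\vartheta_\pm),\qquad 0\le\vartheta_\pm\le D\varepsilon_je^{2\beta|Y|}.$$

The conditional mean of the last reset is within $e^{-L/2}$ of $(\bar\rho_+-\bar\rho_-)/(\bar\rho_++\bar\rho_-)$. The factor due to the rapid noise cancels, so this ratio is within $D\varepsilon_je^{2\beta|Y|}$ of $g(\nu+Y)$. This proves (i).

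(ii) Given the field, the resets in the two windows are independent. It thus suffices to bound $E[y(t)y(s)]$. By (10), removing $\bar h$ costs at most $8\beta M$.

Suppose first that $r_+\le q$, and put $r=\max(r_+,-q)$. Compare $\eta$ with a field of the form (14) on each window, with static parts $Y,Y'$ of covariance $\alpha r$. The terms of (11) within one window are bounded as in (i). Each term joining the two windows is nonpositive, because $C(u,v)\le r$ and $\partial_uy(t)\,\partial_vy(s)\ge0$. In the comparison field the expectation is within $D/L$ of $F(r,q)=F(r_+,q)$, as in (i).

If $r_+>q$, apply the same comparison to two identical copies of $\eta$ on $W_j(t)$, now with $r=q$. Among the terms joining the copies, those with $|u-v|<T_{j-1}$ contribute at most $D/L$, and the others at most $D\omega$. Hence $E[y(t)^2]\le F(q,q)+D(\omega+L^{-1})$, and likewise at time $s$. The Cauchy–Schwarz inequality gives the upper bound.

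The lower bound is symmetric. ∎

## 4. THE HIERARCHY OF TIME SCALES

### 4.1. The Plateau Values

At a time lag between the scales of types $k$ and $k+1$, the types above $k$ should be frozen, while the others should be described by (13). This suggests the following recursion. Put $q_0=1$, $\Phi_0\equiv1$, and

$$F_j(r)=F(r,q_{j-1}),\qquad \Phi_k(r)=1-\frac kK+\frac1K\sum_{j\le k}F_j(r).\tag{15}$$

For $1\le k<K$, let $q_k$ be the fixed point of $\Phi_k$ in $[0,q_{k-1}]$.

To see that $q_k$ is well defined, use the Hermite expansion

$$F(r,q)=\sum_{n\text{ odd}}\frac{(\alpha r)^n}{n!}\,[Eg^{(n)}(Y)]^2,\qquad |r|\le q.\tag{16}$$

It shows that $\Phi_k$ is nondecreasing on $\mathbb R$ and convex on $[0,q_{k-1}]$. Moreover $\Phi_k(0)>0$, and

$$\Phi_k(q_{k-1})=q_{k-1}-K^{-1}[1-F(q_{k-1},q_{k-1})]<q_{k-1}.\tag{17}$$

So the fixed point exists and is unique. It satisfies $1-k/K\le q_k<q_{k-1}$, and $\Phi_k(r)\ge r$ on $[0,q_k]$.

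**Lemma 3.** *Fix $\alpha,\beta$ and $w\in(0,1)$. There is $\lambda>0$ such that, for all large $K$ and all $1\le k\le(1-w)K$, the map $\Phi_k$ has Lipschitz constant at most $1-\lambda$ on $\mathbb R$. Moreover $q_{k-1}-q_k\le1/(\lambda K)$.*

*Proof.* For $w\le r\le q\le1$ we have

$$\partial_rF\le B:=4\alpha\beta^2,\qquad 1-F(q,q)\ge d_1,\qquad\partial_r^2F\ge d_2,$$

with $d_1,d_2>0$ independent of $K$. The first bound follows from $\partial_rF=\alpha E[g'(Y)g'(Y')]$. The last follows from the term $n=3$ of (16), because $Eg'''(Y)=E[Yg''(Y)]/(\alpha q)<0$.

Put $\lambda_k=1-\Phi_k'(q_k)$ and $\Delta_k=q_{k-1}-q_k$, so that $\lambda_0=1$. Convexity and (17) give $\lambda_k\Delta_k\ge d_1/K$. In particular $\lambda_k>0$.

The left derivative of $\Phi_k$ at $q_{k-1}$ is at most $1-\lambda_{k-1}+B/K$. Also $\Phi_k''\ge d_2k/K$ on $(q_k,q_{k-1})$. Therefore

$$\lambda_k\ge\lambda_{k-1}-\frac BK+\frac{d_1d_2\,k}{K^2\lambda_k}.$$

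For $k\le K/(2B)$ this gives $\lambda_k\ge1/2$. For larger $k$ it gives either $\lambda_k\ge d_1d_2/(2B^2)$ or $\lambda_k\ge\lambda_{k-1}$. Hence

$$\lambda_k\ge2\lambda:=\min\{1/2,\ d_1d_2/(2B^2)\}.$$

On $(q_i,q_{i-1})$ with $i\le k$, we have $\Phi_k'=\Phi_i'\le1-\lambda_{i-1}+B/K$. On $[0,q_k]$ we have $\Phi_k'\le1-\lambda_k$. Finally, $\Phi_k'$ is even and vanishes for $r>1$. This proves the Lipschitz bound for $K\ge B/\lambda$. The bound on $\Delta_k$ then follows from (17). ∎

**Lemma 4.** *As $\beta$ and $K$ tend to infinity, in any manner,*

$$\max_{k<K}\big|q_k-\sqrt{1-(k/K)^2}\big|\to0 .$$

*Proof.* Put $q_K=0$ and $G(r)=r-K^{-1}\sum_{j\le K}F_j(r)$. The function $G$ is concave on each interval $[q_k,q_{k-1}]$, and

$$G(q_k)=K^{-1}\sum_{j>k}[1-F_j(q_k)]\ge0 .$$

So $G\ge0$ on $[0,1]$. For $r\in[q_k,q_{k-1}]$, the inequality $r\le\Phi_{k-1}(r)$ gives

$$G(r)\le\frac1K+\frac1K\sum_{j>k}[1-F(q_{j-1},q_{j-1})]\le\frac1K+\frac{2}{\beta\sqrt{2\pi\alpha}}.$$

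Here we used $1-F(q,q)\le1/(\beta\sqrt{2\pi\alpha q})$ and $q_j\ge1-j/K$. Thus $G\to0$ uniformly on $[0,1]$.

Let the random variable $q$ have any weak limit of the uniform law on $\{q_0,\dots,q_{K-1}\}$. The lower bound on $q_j$ shows that $q$ has no atom at zero. Since $g$ tends to the sign function, $G\to0$ yields

$$r=E\Big[\frac2\pi\arcsin\min\{1,r/q\}\Big]=\Pr\{q\sin\varphi\le r\},\qquad0\le r\le1,$$

where $\varphi$ is uniform on $[0,\pi/2]$ and independent of $q$. Hence $q\sin\varphi$ is uniform on $[0,1]$. This determines all moments of $q$, and so its law.

By Archimedes' theorem, each coordinate of a uniform point on the two-dimensional sphere is uniform. Therefore $q=\sqrt{1-x^2}$, with $x$ uniform on $[0,1]$, is the solution. The $q_k$ are decreasing, so the lemma follows from convergence of the quantiles. ∎

### 4.2. The Correlation Function

We now show that the true correlation function follows these plateaus whenever the overlap is small. Stationarity is not assumed.

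**Proposition 5.** *Fix $\alpha,\beta,w$, and let $K$ be as large as Lemma 3 requires. Suppose that $t\ge2T_K$ and $|m|\le M\le1$ on $[t-2T_K,t)$. Then*

$$|C(u,v)-q_{k-1}|\le D\,(K^{-1}+L^{-1}+M+\delta)\tag{18}$$

*for all $1\le k\le(1-w)K$ and all $u,v\in[t-T_K,t]$ with $T_{k-1}\le|u-v|\le T_k$.*

*Proof.* Write $\omega=K^{-1}+L^{-1}+M+\delta$ and $t_0=t-2T_K$. Let $\omega_k$ be the maximum of $|C(u,v)-q_{k-1}|$ over $u,v\in[t_0+T_k,t]$ with $T_{k-1}\le|u-v|\le T_k$.

By (7), a neuron of type $j>k$ is reset during $2T_k$ given steps of $[t_0,t)$ with probability at most $D/L^2$. Together with (12) and Lemma 3, this gives $\omega_1,\omega_2\le D\omega$.

Let $k\ge3$ and $n=k-2$. For $0\le\ell\le L$, let $x_\ell$ be the maximum of $|C(u,v)-q_n|$ over the region

$$u,v\in[t_0+T_k-\ell T_n,\ t],\qquad T_{k-1}-\ell T_n\le|u-v|\le T_k+\ell T_n .$$

Take $(u,v)$ in region $\ell<L$. We estimate $E[\hat\sigma_j(u)\hat\sigma_j(v)]$ for each type $j$.

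* For $j>k$ it is within $D/L^2$ of 1.
* For $j=k-1$ and $j=k$ it is within 2 of 1.
* For $j\le n$, the windows $W_j(u)$ and $W_j(v)$ are disjoint and lie in $[t_0+T_j,t]$. They are therefore $(q_{j-1},\omega_j)$-flat. Every pair of times, one from each window, lies in region $\ell+1$. So Lemma 2(ii) applies, conditionally on $\xi$, with $r_\pm=q_n\pm x_{\ell+1}$.

Summing in (12), we obtain

$$\Phi_n(q_n-x_{\ell+1})-\Omega_k\le C(u,v)\le\Phi_n(q_n+x_{\ell+1})+\Omega_k,\qquad \Omega_k=D\Big(\omega+\frac1K\sum_{j<k}\omega_j\Big).$$

Since $\Phi_n(q_n)=q_n$, Lemma 3 gives $x_\ell\le(1-\lambda)x_{\ell+1}+\Omega_k$. As $x_L\le2$,

$$\omega_k\le x_0+\frac1{\lambda K}\le2(1-\lambda)^L+\frac{\Omega_k}\lambda+\frac1{\lambda K}\le D\Big(\omega+\frac1K\sum_{j<k}\omega_j\Big).$$

The discrete Gronwall inequality gives $\omega_k\le De^D\omega$. ∎

*Proof of Theorem 3.* If $m_0=0$, then $m\equiv0$, by symmetry under reversal of the first pattern. Apply Proposition 5 at time $\max(t,s)$, with $M=0$, cutoff $w/2$ and $k-1=\lfloor xK\rfloor$. Then use Lemma 4. ∎

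## 5. RETRIEVAL AND CAPACITY

### 5.1. The Susceptibility

Fix $t\ge2T_K$. Let $U_k(\nu)$ be the mean at time $t$ of a neuron of type $k$ with initial mean zero, driven by $\nu\mathbf 1_{W_k(t)}+\eta$. By symmetry and (10), $U_k$ is odd, $0\le U_k'\le4\beta$ and $|U_k''|\le24\beta^2$. Define

$$\chi(t)=\frac1K\sum_k\gamma_kU_k'(0).$$

Taylor's formula gives

$$\Big|\frac1{aK}\sum_k\gamma_kE[\xi\,U_k(\xi M)]-\chi(t)M\Big|\le DM^2 .\tag{19}$$

**Lemma 6.** *Let $\zeta>0$. For every sufficiently large $\beta$ there are $K_0$ and $M_1>0$ with the following property. If $K,L\ge K_0$, $\delta\le M_1$, $t\ge2T_K$ and $|m|\le M_1$ on $[t-2T_K,t)$, then*

$$\big|\chi(t)-\sqrt{\alpha_\gamma/\alpha}\big|\le\zeta .$$

*Proof.* Put $V_k(\nu)=Eg(\nu+\sqrt{\alpha q_{k-1}}Z)$. The function $g'$ has integral 2 and concentrates at zero as $\beta\to\infty$. So $Eg'(\sqrt{\alpha q}Z)$ is at most $\sqrt{2/(\pi\alpha q)}$, and tends to this value uniformly for $q$ bounded away from zero. Lemma 4, the bound $q_k\ge1-k/K$ and dominated convergence now give

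$$\frac1K\sum_k\gamma_kV_k'(0)\longrightarrow\sqrt{\frac2{\pi\alpha}}\int_0^1\frac{\gamma(x)\,dx}{(1-x^2)^{1/4}}=\sqrt{\frac{\alpha_\gamma}\alpha}\qquad(\beta,K\to\infty).$$

Fix any $\beta$ so large that the error here is at most $\zeta/3$ for all large $K$.

Since $U_k'$ and $V_k'$ lie in $[0,4\beta]$, we can then choose $w$ so that, for large $K$, the types $k>(1-w)K$ contribute at most $\zeta/3$ to $K^{-1}\sum_k\gamma_k|U_k'(0)-V_k'(0)|$.

For the other types, put $\omega=K^{-1}+L^{-1}+M_1$. Proposition 5 and Lemma 2(i) give $|U_k-V_k|\le D\omega$ on $[-1,1]$. Both functions vanish at zero and have second derivatives bounded by $D$. Evaluating at $\nu=\sqrt\omega$ yields $|U_k'(0)-V_k'(0)|\le D\sqrt\omega$. These types contribute at most $\zeta/3$ once $K_0$ is large and $M_1$ is small. ∎

### 5.2. Proof of Theorem 1

Choose $\zeta\in(0,1/5)$ with $|\sqrt{\alpha_\gamma/\alpha}-1|\ge5\zeta$, and apply Lemma 6. Decrease $M_1$ so that the error in (19) is at most $\zeta M$ for $M\le M_1$.

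**(i) The case $\alpha<\alpha_\gamma$.** Suppose $m\ge0$ on $[0,t)$. By monotonicity and symmetry, $E[\xi\hat\sigma_k(t)]$ can only decrease if we lower $m_0$ or any of the values $m(u)$, keeping $\eta$ fixed. We use this twice.

First, set all of these values to zero except $m(t-1)$. The derivative of $y(t)$ in the last field value is at least $2\min(\rho_+',|\rho_-'|)$. Its expectation is bounded below, because this field value has variance $\alpha$ and a bounded mean. Hence

$$m(t)\ge\kappa\,m(t-1)-\delta,\tag{20}$$

where $\kappa\in(0,1]$ may depend on $K$ and $L$, but not on $t$, $c$ or the cue.

Second, suppose in addition that

$$t\ge2T_K,\qquad m\ge M\ \text{ on }[t-T_K,t),\qquad 0<M\le M_1,\qquad\delta\le\zeta M.\tag{21}$$

Then $E[\xi\hat\sigma_k(t)]\ge E[\xi U_k(\xi M)]$. If moreover $m\le M_1$ on $[t-2T_K,t)$, Lemma 6 gives $\chi(t)\ge1+4\zeta$. By (12) and (19),

$$m(t)\ge(1+\zeta)M.\tag{22}$$

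For small $M$ the upper bound on $m$ is not needed. Put

$$M_*=\kappa^{2T_K}M_1/(2T_K+2),$$

and suppose that (21) holds with $M\le M_*$ while (22) fails. Then $m(t)<2M$. Reading (20) backward gives $m(t-i)\le\kappa^{-i}(i+2)M\le M_1$ for $i\le2T_K$. So (22) holds after all.

Now fix $m_0>0$. We have $m(0)=m_0K^{-1}\sum_k\gamma_k>0$. By (20), there is $M_0\in(0,M_*]$ such that, for all large $c$, we have $m\ge M_0$ on $[0,2T_K]$ and $\delta\le\zeta M_0$. By induction, (22) gives $m\ge M_0$ at all times. It also improves the lower bound by the factor $1+\zeta$ every $T_K$ steps, until $M_*$ is reached. Thus $\liminf m\ge M_*$.

If $m\le M_1$ held from some time on, this improvement would continue past $M_1$, a contradiction. Thus $\limsup m\ge M_1$.

The argument also gives $E[\xi\hat\sigma_k(t)]\ge0$ for each type. Since Lemma 1 holds type by type, the unweighted overlap is at least $m(t)\min_k\gamma_k-o(1)$ as $c\to\infty$, uniformly in $t$.

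**(ii) The case $\alpha>\alpha_\gamma$.** Suppose $|m|\le M\le M_1$ on $[t-T,t)$, where $2T_K\le T\le t$. For large $c$, Lemma 6 gives $\chi(t)\le1-4\zeta$. We modify the dynamics of type $k$ in three steps.

1. Remove the initial mean and the signal before time $t-T$. This changes the mean at time $t$ by at most $2(1-\varepsilon_K/2)^T$. If $T=t$, the change is also at most $m_0e^{-L/2}$.
2. Remove the signal on $[t-T,t-T_k)$. By (9), this costs at most $4\beta Me^{-L/2}$.
3. On $W_k(t)$, bound $m$ between $-M$ and $M$, using monotonicity.

For $K_0$ large enough, (12) and (19) then give

$$|m(t)|\le(1-2\zeta)M+D(1-\varepsilon_K/2)^T+\delta .\tag{23}$$

If $T=t$ and $m_0\le M$, the middle term can be omitted, since the cost of step 1 is then absorbed with that of step 2.

By symmetry and (10), we always have $|m(t)|\le D(m_0+\max_{u<t}|m(u)|)+\delta$. So $|m|\le M_1$ on $[0,2T_K]$ if $m_0$ is small and $c$ is large. Inequality (23), with $T=t$ and $M=M_1$, extends this bound to all times.

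Finally, let $t\to\infty$ and then $T\to\infty$ in (23). This gives $\limsup|m|\le(1-2\zeta)\limsup|m|+\delta$. Hence $\limsup|m|\le\delta_c/(2\zeta)$, which tends to zero as $c\to\infty$. ∎

### 5.3. Proof of Theorem 2

We reduce the statement to the classical nonreconstruction theorem [5, 6]. We include a short proof of the version needed, similar to an argument in [7].

Work on the limiting tree, with root $o$. On each edge put $\theta_{ij}=p^{-1}\sum_\mu\xi_i^\mu\xi_j^\mu$, which is proportional to $J_{ij}$. The products $\xi_i^\mu\xi_j^\mu$ are independent fair signs. Hence $E\theta^2=1/p$, and given all the $\theta$'s, the products $\xi_i^1\xi_j^1$ are independent with means $\theta_{ij}$.

Let $X_n$ be the conditional mean of $\xi_o^1$ given the tree, the couplings and the first pattern at depth $n$. Put $H_n=1-E\sqrt{1-X_n^2}$. Then $1-H_n$ is the Hellinger affinity between the laws of these data under $\xi_o^1=\pm1$, so it is multiplicative over the branches at the root.

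At depth $n+1$, one branch alone gives a conditional mean distributed as $\theta X_n$, with independent factors. By convexity, $1-\sqrt{1-\theta^2X^2}\le\theta^2(1-\sqrt{1-X^2})$. Averaging over the Poisson number of branches gives

$$H_{n+1}\le1-\exp(-cH_n/p).$$

For $c\le p$ it follows that $H_n\to0$. Therefore $E|X_n|\le\sqrt{2H_n}\to0$.

Fix $n$. Only finitely many neurons have depth less than $n$. With probability tending to one as $t\to\infty$, there are $n$ consecutive steps before $t$ in which all of them ignore their own states. This event is independent of the patterns.

After these steps, the states of those neurons are functions of the trajectories at depth $n$, the couplings, the types and the update noise. Given the data defining $X_n$, these variables are independent of $\xi_o^1$. Consequently

$$\limsup_{t\to\infty}\big|E[\xi_o^1f(k(o),\sigma_o(t))]\big|\le\|f\|_\infty E|X_n|.$$

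Letting $n\to\infty$ completes the proof. ∎

## 6. DISCUSSION

For binary patterns, Theorems 1 and 2 determine the supremum of the capacity of the extremely diluted asymmetric Hebbian network over all neurons that forget. It equals 1, and two states suffice to approach it.

The self-couplings are essential. If all $b_k$ vanish, then in the limit $c\to\infty$,

$$|m(t+1)|\le\sqrt{\frac2{\pi\alpha}}\Big(\frac1K\sum_k\gamma_k\Big)|m(t)|\le\sqrt{\frac2{\pi\alpha}}\,|m(t)|.$$

Graded amplitudes alone therefore cannot pass $2/\pi$. With the ladder, a neuron at position $x=k/K$ feels noise of variance close to $\alpha\sqrt{1-x^2}$ instead of $\alpha$. Nearly optimal amplitudes give almost all types the same linear gain, which is the case of equality in the Cauchy–Schwarz bound on (5).

The price is time. The longest scale $T_K=L^{3K}$ is very large in our proof, and we have no useful estimates of the required connectivity or of the retrieval overlap. We have not proved that $m(t)$ converges, and all statements concern the limit $N\to\infty$ taken first.

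Three questions remain open. For a given ladder and $\alpha_\gamma<\alpha<1$, Theorem 1 does not decide the fate of strong cues. We do not know whether 0.9138… is the best value attainable with equal amplitudes. Finally, the Potts network of [3] has matrix-valued couplings and is not covered by our theorems. The cancellation of rapid noise should also occur there, but the monotonicity used in Lemma 2 and Section 5.2 would need a substitute.
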